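# A NECESSARY AND SUFFICIENT CONDITION ON THE CONSTRAINT SET FOR SOLVING MONOTONE NONLINEAR EQUATIONS AT THE RATE $\varepsilon^{-\alpha}$, $\alpha\ge1$, WITH APPLICATION TO SIGNAL RECOVERY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free projection methods solve a Lipschitz monotone equation over a convex set to residual $\varepsilon$ with $O(\varepsilon^{-2})$ evaluations. Without the constraint, $O(\varepsilon^{-1})$ evaluations suffice. In this paper, we determine which compact convex sets allow which of these rates. We introduce an index that measures how many nested binary choices fit inside a cap of the set. For every $\alpha\ge1$ and every family of such sets with bounded diameters, a deterministic method with $\varepsilon^{-\alpha}$ evaluations exists if and only if the index grows at most like $\varepsilon^{-\alpha}$. Both statements hold up to constants and powers of $\log(1/\varepsilon)$, independently of the dimension. One algorithm, based on the signed distance to the set, attains all of these rates. As an application, the optimal exponent on the nonnegative part of a high-dimensional $\ell_p$ ball is $p$ for $1\le p\le2$, up to logarithms of the accuracy and the dimension. Only evaluations are counted, not arithmetic operations.

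**Mathematics Subject Classification.** 65K05, 47H05, 90C60, 52A20.

**Keywords.** Monotone equations, convex constraint, evaluation complexity, signed distance, sequential fat-shattering dimension.

## 1. Introduction

Equilibrium models and reconstruction problems often lead to equations whose solution must also respect sign conditions or a budget. They take the form

$$G(h)=0,\qquad h\in\Omega, \tag{1}$$

where $G:\mathbb R^n\to\mathbb R^n$ and $\Omega\subseteq\mathbb R^n$ is closed and convex. The norm $\|\cdot\|$ is Euclidean.

**Definition 1.1.** The map $G$ is *monotone* if $\langle G(h)-G(v),h-v\rangle\ge0$ for all $h,v$. It is *firmly nonexpansive* if this inner product is always at least $\|G(h)-G(v)\|^2$.

Most large-scale methods for (1) descend from the hyperplane projection scheme of Solodov and Svaiter [11]. Wang, Li and Kou [15] combined it with a self-adaptive three-term direction. Abdullahi, Abubakar and Salihu [1] modified that direction, proved global convergence, and applied the method on the orthant to sparse signal recovery. Their estimates (18), (21) and (27), with Lipschitz continuity, give a feasible point of residual at most $\varepsilon$ after $O(\varepsilon^{-2})$ evaluations. Their method needs this many on every set that contains a disc (Remark 5.1).

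For $\Omega=\mathbb R^n$, anchored methods need only $O(\varepsilon^{-1})$ evaluations, and this is optimal [3, 8, 16]. Nearly the same rate holds for variational inequalities [3], but that does not settle (1). For instance, let $G$ be a rotation of the plane by a right angle and let $\Omega$ be a segment through the origin. Every point of $\Omega$ solves the variational inequality, whereas only the origin solves (1). Cutting plane methods [6, 7] give bounds of order $n\log(1/\varepsilon)$, which help only in moderate dimension.

The influence of the feasible set has been studied for other problems. Rakhlin, Sridharan and Tewari [10] introduced the sequential fat-shattering dimension, extending Littlestone's work [4]. Srebro, Sridharan and Tewari [13] described optimal regret through martingale geometry, and [12] derived lower bounds for convex minimization from fat shattering. Closest to our application, Loginov *et al.* [5] obtained the optimal exponent for the weak gap of monotone variational inequalities on the $\ell_1$ ball. We know of no earlier criterion for the attainable rates of (1) on a general convex set.

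This paper supplies such a criterion. To a compact convex set of diameter $D$ we attach a *cap index* $\Delta(\delta)$ (Definition 2.5). Let $N(\varepsilon)$ be the number of evaluations that the best deterministic method needs for monotone 1-Lipschitz maps with a zero in the set. We prove, for $0<\varepsilon<D$ and an absolute constant $C$, that

$$\left\lfloor\frac{\Delta(64\varepsilon)}{9\log_2(D/\varepsilon)}\right\rfloor\le N(\varepsilon)\le C\log^3\!\Big(\frac{2D}{\varepsilon}\Big)\sup_{\delta\ge\varepsilon/2048}\frac{\delta}{\varepsilon}\,\Delta(\delta). \tag{2}$$

Consequently $\Delta$ decides, up to logarithms, whether any given rate $\varepsilon^{-\alpha}$ with $\alpha\ge1$ is attainable. This covers the whole range between the unconstrained rate and the rate of projection methods. No smoothness, symmetry or interior point of $\Omega$ is required.

Section 2 contains the definitions and the algorithm. Section 3 proves the upper bound in (2), and Section 4 proves the lower bound and the criterion. Section 5 treats constraint sets from signal recovery, and Section 6 concludes.

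## 2. Preliminaries and proposed algorithm

We work under the following assumptions.

**Assumption 2.1.** *The set $\Omega$ is compact and convex, has diameter $D>0$, and contains a zero $h^*$ of $G$.*

**Assumption 2.2.** *The map $G$ is monotone on $\mathbb R^n$.*

**Assumption 2.3.** *The map $G$ is 1-Lipschitz on $\mathbb R^n$.*

For a known Lipschitz constant $L$, replace $G$ by $G/L$ and $\varepsilon$ by $\varepsilon/L$. The upper bound applies to an unbounded constraint set after it is intersected with any compact convex set known to contain a solution.

A *method* knows $\Omega$ and $\varepsilon$. It evaluates $G$ at points of $\mathbb R^n$ chosen deterministically from the previous answers, and may use unlimited computation. We write $N(\varepsilon)=N(\Omega,\varepsilon)$ for the least worst-case number of evaluations needed to return $h\in\Omega$ with $\|G(h)\|\le\varepsilon$. Clearly $N(\varepsilon)=0$ for $\varepsilon\ge D$.

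**Definition 2.4** ([10]). A *tree* of height $k$ is a complete binary tree with $2^k$ leaves. Each internal node carries a unit vector $u$ and a number $a$, and its two outgoing edges are marked $+$ and $-$. A point $y$ *attains a leaf with margin* $\gamma>0$ if
$$\pm(\langle u,y\rangle-a)\ge\gamma$$
at each node on the branch to that leaf, with the sign of the edge taken.

For a bounded set $Y$, let $\operatorname{fat}(Y,\gamma)$ be the largest height of a tree in which every leaf is attained with margin $\gamma$ by some point of $Y$. Put $\operatorname{fat}(\emptyset,\gamma)=-1$.

For example, a set containing the vertices of a $k$-dimensional cube of side $2\gamma$ has $\operatorname{fat}(Y,\gamma)\ge k$.

**Definition 2.5.** For a unit vector $c$, let $\sigma(c)=\max_{y\in\Omega}\langle c,y\rangle$. The *cap* of depth $t$ in the direction $c$ is
$$C(c,t)=\{y\in\Omega:\langle c,y\rangle\ge\sigma(c)-t\}.$$
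The *cap index* of $\Omega$ and its envelope are

$$\Delta(\delta)=\max_{\|c\|=1,\ t\ge\delta}\operatorname{fat}\big(C(c,t),\sqrt{\delta t}\,\big),\qquad \Delta^*(\varepsilon)=\sup_{\delta\ge\varepsilon}\frac\delta\varepsilon\,\Delta(\delta). \tag{3}$$

We have $\Delta(\delta)\le\operatorname{fat}(\Omega,\delta)$, and $\Delta(\delta)=0$ for $\delta>D/2$. Taking $t=D$ shows that $\Delta(D/4)\ge1$. Hence

$$D\le4\varepsilon\,\Delta^*(\varepsilon)\qquad\text{for }\varepsilon\le D/4. \tag{4}$$

**Definition 2.6.** The *cutting game* with margin $\gamma$ starts from a compact convex set $V$. In each round the player chooses $h\in V$, the opponent chooses a unit vector $u$, and $V$ is replaced by $\{y\in V:\langle u,y-h\rangle\ge\gamma\}$. Let $\operatorname{val}(V,\gamma)$ be the least number of rounds in which the player can force the set to become empty. A move is *optimal* if it lowers this number whatever the reply.

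The player may always choose the point of the current set nearest to a fixed point of the initial set. The squared distance then grows by at least $\gamma^2$ per round. Thus, for $V\subseteq\Omega$,

$$\operatorname{val}(V,\gamma)\le1+D^2/\gamma^2. \tag{5}$$

The algorithm perturbs $G$ by a small multiple of the *signed distance* to $\Omega$:

$$s(y)=\max_{\|c\|=1}\big(\langle c,y\rangle-\sigma(c)\big),\qquad \varphi=\frac\varepsilon2\,s. \tag{6}$$

The function $s$ is convex and 1-Lipschitz, and $\Omega=\{s\le0\}$. For $y\in\Omega$, the ball of radius $-s(y)$ about $y$ lies in $\Omega$.

The perturbation has two purposes. The inclusion $0\in G+\partial\varphi$ has a feasible solution with small residual. Moreover, the sets on which $\varphi$ is nearly affine are controlled by caps of $\Omega$.

**Algorithm 1: Signed distance cutting method.**

**Input.** $\Omega$ and $0<\varepsilon<D$. Set $X=\Omega$ and $t=D$.

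**Step 1.** Begin a new stage with $\gamma=\sqrt{\varepsilon t}/4$, $V=X$ and $k=1$.

**Step 2.** Let $h_k\in V$ be an optimal move in the cutting game with margin $\gamma$. If $\|G(h_k)\|\le\varepsilon$, return $h_k$.

**Step 3.** Compute
$$z_k=\arg\min_z\Big\{\varphi(z)+\big\|z-h_k+\tfrac12G(h_k)\big\|^2\Big\},$$
$$\xi_k=2(h_k-z_k)-G(h_k),\qquad g_k=G(z_k)+\xi_k.$$

**Step 4.** Replace $V$ by $\{y\in V:\langle g_k,h_k-y\rangle\ge\gamma\|g_k\|\}$. If $V\ne\emptyset$, increase $k$ by one and go to Step 2.

**Step 5.** Choose a probability vector $(\pi_1,\dots,\pi_k)$ such that

$$\sum_j\pi_j\langle g_j,z_j-y\rangle\le4\gamma^2\qquad\text{for all }y\in X. \tag{7}$$

Replace $X$ by

$$\Big\{y\in\Omega:\sum_j\pi_j\big[\varphi(y)-\varphi(z_j)-\langle\xi_j,y-z_j\rangle\big]\le4\gamma^2\Big\}, \tag{8}$$

replace $t$ by $t/2$, and go to Step 1.

Step 3 is the forward–backward–forward step of Tseng [14], used to produce a separating hyperplane as in [11]. The weights in (7) are an accuracy certificate in the sense of [6].

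**Remark 2.7.** The optimality condition in Step 3 gives $\xi_k\in\partial\varphi(z_k)$, so $\|\xi_k\|\le\varepsilon/2$. Put $r_k=\|h_k-z_k\|$. Step 3 is reached only when $\|G(h_k)\|>\varepsilon$, and
$$g_k=2(h_k-z_k)+G(z_k)-G(h_k).$$
Therefore

$$r_k>\varepsilon/4,\qquad \langle g_k,h_k-z_k\rangle\ge r_k^2,\qquad 0<\|g_k\|\le3r_k. \tag{9}$$

In particular, Step 4 is a legal reply in the cutting game. A stage thus uses at most $2\operatorname{val}(X,\gamma)$ evaluations.

## 3. Convergence result

The upper bound rests on five lemmas. The first collects standard facts about trees (compare [4, 10]).

**Lemma 3.1.** *Let $Y$ be nonempty and bounded, and let $\gamma>0$.*

*(a) If $Y$ lies in a ball of radius $r$, then $\operatorname{fat}(Y,\gamma)\le r^2/\gamma^2$.*

*(b) For any unit vector $u$ and number $a$, at least one of the sets $Y^\pm=\{y\in Y:\pm(\langle u,y\rangle-a)\ge\gamma\}$ satisfies $\operatorname{fat}(Y^\pm,\gamma)\le\operatorname{fat}(Y,\gamma)-1$.*

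*(c) Suppose that $\operatorname{fat}(Y_i,\gamma)\le d$ for $i=1,\dots,M$. If points of $\bigcup_iY_i$ attain at least half of the leaves of a tree of height $k$ with margin $\gamma$, then $k\le3d+3\ln(2M)$.*

*Proof.* (a) Choose a point for each leaf and descend the tree at random. At every node, the conditional means at the two children are at least $2\gamma$ apart. Each level therefore contributes at least $\gamma^2$ to the total variance, which is at most $r^2$.

(b) Otherwise, maximal trees for $Y^+$ and $Y^-$ could be joined under the root $(u,a)$, giving a taller tree for $Y$.

(c) A set with $\operatorname{fat}\le d$ attains at most $3^d(4/3)^k$ leaves of any tree of height $k$. This follows by induction on $k$ from (b), since
$$3^d(4/3)^{k-1}+3^{d-1}(4/3)^{k-1}=3^d(4/3)^k.$$
Hence $2^{k-1}\le M3^d(4/3)^k$. Taking logarithms proves the claim. □

The next lemma passes from two-sided trees to the one-sided cutting game. Its proof uses the predictors of [2, 4] and the symmetrization technique of [10].

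**Lemma 3.2.** *Let $X\subseteq\Omega$ be nonempty, compact and convex, and let $0<\gamma\le D$. If $\operatorname{fat}(X,R)\le B\gamma/R$ for all $R\ge\gamma/4$, then*

$$\operatorname{val}(X,\gamma)\le1+24B\,\ln(2D/\gamma)\,\log_2(1+2D^2/\gamma^2). \tag{10}$$

*Proof.* Put $m=\operatorname{val}(X,\gamma)-1$ and assume $m\ge1$. We identify a pair $(u,a)$ with the half-space $\{y:\langle u,y\rangle\ge a\}$.

*A random opponent.* Suppose that $\operatorname{val}(V,\gamma)>j\ge1$. For each $h\in V$ there is a half-space $H=(u,a)$ with
$$a-\langle u,h\rangle=\gamma,\qquad \operatorname{val}(V\cap H,\gamma)>j-1.$$
Finitely many of the open sets $\{y:a-\langle u,y\rangle>3\gamma/4\}$ cover $V$. By the minimax theorem, some probability distribution $\mu$ on the corresponding half-spaces satisfies

$$\mathbb E_\mu\big[a-\langle u,y\rangle\big]\ge3\gamma/4\qquad\text{for all }y\in V. \tag{11}$$

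Start with $V_0=X$. In round $i=1,\dots,m$, take this distribution for $V_{i-1}$ and $j=m-i+1$, and draw two half-spaces from it independently. A fair coin declares one of them *real* and the other *unused*. Intersect $V_{i-1}$ with the real one to obtain $V_i$.

The set $V_m$ is nonempty. Choose $y^*\in V_m$ as a function of the real half-spaces only. Let $(\tilde u_i,\tilde a_i)$ be the unused half-space of round $i$, and put
$$Z_i=\tilde a_i-\langle\tilde u_i,y^*\rangle.$$
Given the first $i-1$ real half-spaces, the unused half-space of round $i$ has law $\mu$ and is independent of $y^*\in V_{i-1}$. Hence $\mathbb EZ_i\ge3\gamma/4$ by (11). Each unused half-space meets $X$, so $Z_i\le\operatorname{diam}X$. With $M_R=\#\{i:Z_i\ge R\}$, it follows that

$$\frac{m\gamma}4\le\int_{\gamma/2}^{\operatorname{diam}X}\mathbb EM_R\,dR. \tag{12}$$

*A small family of predictors.* Fix $R$ in the range of integration and put $d=\operatorname{fat}(X,R/2)$. Then $1\le d\le2B\gamma/R$.

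For each $S\subseteq\{1,\dots,2m\}$ with $|S|\le d$, define a predictor that reads the $2m$ half-spaces in the order in which they were drawn. It maintains a set $Y$, initially $X$. On reading $(u,a)$ it forms
$$Y^0=\{y\in Y:\langle u,y\rangle\ge a\},\qquad Y^1=\{y\in Y:\langle u,y\rangle\le a-R\}.$$
Let $b$ be the index with the larger value of $\operatorname{fat}(Y^b,R/2)$, taking $b=0$ in a tie. At a position outside $S$, the predictor outputs $b$. At a position in $S$, it outputs $1-b$ and replaces $Y$ by $Y^{1-b}$. There are at most $(2m+1)^d$ predictors.

Define $S$ recursively as the set of positions at which $y^*\in Y^{1-b}$. Then $y^*$ stays in $Y$. By Lemma 3.1(b), each position in $S$ lowers $\operatorname{fat}(Y,R/2)$, so $|S|\le d$. The resulting predictor outputs $0$ on every real half-space, and $1$ on every unused half-space with $Z_i\ge R$.

*The union bound.* For a fixed predictor, the two outputs of round $i$ are determined before the coin of that round is tossed. Suppose it outputs $0$ on all real half-spaces and $1$ on at least $\ell$ unused ones. Then its two outputs differ in at least $\ell$ rounds, and in the first $\ell$ such rounds the coin selects the output $0$. This event has probability at most $2^{-\ell}$. Therefore
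$$\mathbb P(M_R\ge\ell)\le(2m+1)^d\,2^{-\ell}.$$
Summing over $\ell$, with each probability also bounded by one, gives
$$\mathbb EM_R\le d\log_2(2m+1)+2\le\frac{6B\gamma}R\log_2(2m+1).$$
Insert this in (12), and use $m\le D^2/\gamma^2$ from (5) inside the logarithm. □

**Lemma 3.3.** *Under Assumptions 2.1–2.3 there is $\hat h\in\Omega$ with $-G(\hat h)\in\partial\varphi(\hat h)$. For every $z\in\mathbb R^n$ and $\xi\in\partial\varphi(z)$,*

$$\langle G(z)+\xi,z-\hat h\rangle\ge\varphi(\hat h)-\varphi(z)-\langle\xi,\hat h-z\rangle\ge0. \tag{13}$$

*Proof.* Let $\mathcal B$ be a closed ball containing $\Omega$ in its interior. By Brouwer's theorem, the continuous map
$$h\mapsto\arg\min_{y\in\mathcal B}\Big\{\varphi(y)+\tfrac12\|y-h+G(h)\|^2\Big\}$$
has a fixed point $\hat h\in\mathcal B$. It satisfies

$$\langle G(\hat h),y-\hat h\rangle\ge\varphi(\hat h)-\varphi(y) \tag{14}$$

for all $y\in\mathcal B$. At $y=h^*$ the left side is nonpositive by monotonicity. Thus $\varphi(\hat h)\le\varphi(h^*)\le0$, which means $\hat h\in\Omega$.

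Since $\hat h$ is interior to $\mathcal B$, convexity extends (14) to all $y\in\mathbb R^n$. Finally,
$$\langle G(z),z-\hat h\rangle\ge\langle G(\hat h),z-\hat h\rangle\ge\varphi(\hat h)-\varphi(z).$$
This gives the first inequality in (13). The second is the subgradient inequality. □

For a unit vector $c$, define the nonnegative convex function
$$b_c(y)=s(y)+\sigma(c)-\langle c,y\rangle.$$
A *$t$-localizer* is a set $\{y\in\Omega:\sum_i\lambda_ib_{c_i}(y)\le t\}$, where $\lambda$ is a finite probability vector and the $c_i$ are unit vectors. Such a set is compact and convex.

**Lemma 3.4.** *Under Assumptions 2.1–2.3, Algorithm 1 is well defined. At the start of each stage, $X$ is a $t$-localizer containing $\hat h$. The algorithm stops no later than the first stage with $t\le\varepsilon/9$.*

*Proof.* Since $b_c\le D$ on $\Omega$, the initial set is a $D$-localizer.

Suppose that a stage reaches Step 5. If $\langle g_j,z_j-y\rangle\ge4\gamma^2$, then (9) gives
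$$\langle g_j,h_j-y\rangle\ge r_j^2+4\gamma^2\ge4\gamma r_j\ge\gamma\|g_j\|,$$
so $y$ survives the $j$th cut. No point of $X$ survives all the cuts. Hence $\min_j\langle g_j,z_j-y\rangle<4\gamma^2$ on $X$, and the minimax theorem provides the weights in (7).

Taking $y=\hat h$ in (7) and using (13) shows that $\hat h$ belongs to the set (8).

The subdifferential of $s$ at $z_j$ is the convex hull of the vectors $c$ attaining the maximum in (6). For each such $c$,
$$s(y)-s(z_j)-\langle c,y-z_j\rangle=b_c(y).$$
Since $4\gamma^2=(\varepsilon/2)(t/2)$, the set (8) is a $(t/2)$-localizer.

Finally, if $t\le\varepsilon/9$, then $\gamma\le\varepsilon/12$. By (9) and (13),
$$\langle g_k,h_k-\hat h\rangle\ge r_k^2\ge\frac{r_k}3\|g_k\|\ge\gamma\|g_k\|.$$
So $\hat h$ is never removed from $V$ in this stage. Continued optimal play would empty $V$, so the algorithm must stop in Step 2. □

**Lemma 3.5.** *Let $0<\varepsilon<D$, $t>\varepsilon/18$, $\gamma=\sqrt{\varepsilon t}/4$ and $\varepsilon_0=\varepsilon/2048$. Every $t$-localizer $X$ satisfies*
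$$\operatorname{fat}(X,R)\le3\Delta^*(\varepsilon_0)\,\gamma/R\qquad\text{for all }R\ge\gamma/4.$$

*Proof.* We may assume $R\le D/2$. Consider a tree of height $k$ whose leaves are attained with margin $R$ by points of $X$. Averaging the defining inequality of $X$ over these points gives a direction $c$ for which the mean of $b_c$ is at most $t$. At least half of the leaves then have a point $y$ with $b_c(y)\le2t$.

For such a point, put $\rho=-s(y)\in[0,D/2]$. The point $y+\rho c$ lies in $\Omega$, and
$$\sigma(c)-\langle c,y+\rho c\rangle=b_c(y)\le2t.$$
Thus $y+\rho c\in C(c,2t)$.

Choose an integer $j\ge0$ with $|\rho-jR|\le R/2$. The point $y+(\rho-jR)c$ lies in the translate $C(c,2t)-jRc$ and attains the same leaf with margin $R/2$. The number $M$ of translates needed satisfies $2M\le D/R+3$. Since $\ln(x+3)\le x$ for $x\ge2$, Lemma 3.1(c) gives

$$k\le3\operatorname{fat}\big(C(c,2t),R/2\big)+3D/R. \tag{15}$$

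Now put
$$t'=\max\{2t,R/2\},\qquad \delta=\frac{R^2}{4t'}=\min\Big\{\frac{R^2}{8t},\frac R2\Big\}.$$
Then $\delta\le t'$ and $\sqrt{\delta t'}=R/2$. From $R\ge\gamma/4$, $\gamma^2=\varepsilon t/16$ and $\gamma>\varepsilon/17>8\varepsilon_0$, we obtain
$$\delta\ge4\varepsilon_0R/\gamma\ge\varepsilon_0.$$
Hence
$$\operatorname{fat}\big(C(c,2t),R/2\big)\le\Delta(\delta)\le\frac{\varepsilon_0}\delta\,\Delta^*(\varepsilon_0)\le\frac\gamma{4R}\,\Delta^*(\varepsilon_0).$$
By (4), $D\le4\varepsilon_0\Delta^*(\varepsilon_0)\le\gamma\Delta^*(\varepsilon_0)/2$. Substituting both bounds in (15) completes the proof. □

**Theorem 3.6.** *Let Assumptions 2.1–2.3 hold and let $0<\varepsilon<D$. Algorithm 1 returns $h\in\Omega$ with $\|G(h)\|\le\varepsilon$ after at most*
$$C\,\Delta^*(\varepsilon/2048)\,\log^3(2D/\varepsilon)$$
*evaluations of $G$, where $C$ is an absolute constant.*

*Proof.* By Lemma 3.4 there are $O(\log(2D/\varepsilon))$ stages. Each has $t>\varepsilon/18$ and $\varepsilon/17<\gamma\le D$. Lemma 3.5 allows us to apply Lemma 3.2 with $B=3\Delta^*(\varepsilon_0)$, which is at least one by (4). By Remark 2.7, each stage uses $O(\Delta^*(\varepsilon_0)\log^2(2D/\varepsilon))$ evaluations. □

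## 4. Optimality result

We now turn any tree in any cap into a hard equation. The map below is a nonlinear counterpart of the shift used in [8]. It is built from a running minimum, as in Skorokhod's reflection map. Its zero set is described by inequalities, which lets it meet an arbitrary cap.

**Lemma 4.1.** *Let $c,u_1,\dots,u_m$ be orthonormal, let $0<\gamma\le t$, and put $\beta=4t/\gamma$. Define*
$$v_0=\gamma/2,\qquad v_j(h)=\min\{v_{j-1}(h),\langle u_j,h\rangle\},\qquad p_j=v_{j-1}-v_j,$$
$$w(h)=\max\big\{0,\ \sigma(c)-t+\beta(v_0-v_m(h))-\langle c,h\rangle\big\},$$

$$G(h)=-\frac12\Big(\sum_{j=1}^mp_j(h)u_j+\beta^{-2}w(h)\,c\Big). \tag{16}$$

*Then:*

*(a) $G$ is firmly nonexpansive, and hence monotone and 1-Lipschitz.*

*(b) $G(y)=0$ whenever $y\in C(c,t)$ and $\langle u_j,y\rangle\ge\gamma/2$ for all $j$.*

*(c) Let $1\le i\le m$. If $\langle u_j,h\rangle=0$ for all $j\ge i$, then $G(h)$ does not depend on $u_{i+1},\dots,u_m$. If also $h\in\Omega$, then $\|G(h)\|\ge\gamma^2/(32t)$.*

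*Proof.* (a) Fix $h,h'$ and write $[f]=f(h)-f(h')$.

The functions $p_j$ and $e_j=\langle u_j,\cdot\rangle-v_j$ are nonnegative and have product zero. So $[p_j][e_j]\le0$. Since $[v_{j-1}]=[p_j]+[v_j]$,
$$-[p_j]\langle u_j,h-h'\rangle\ge-[p_j][v_j]=\tfrac12\big([p_j]^2+[v_j]^2-[v_{j-1}]^2\big).$$
As $[v_0]=0$, the right sides sum to $\frac12\sum_j[p_j]^2+\frac12[v_m]^2$.

The positive part is nondecreasing and 1-Lipschitz, so
$$[w]\big(-\beta[v_m]-\langle c,h-h'\rangle\big)\ge[w]^2.$$
Therefore
$$-\beta^{-2}[w]\langle c,h-h'\rangle\ge\beta^{-2}[w]^2+\beta^{-1}[w][v_m]\ge\tfrac12\beta^{-2}[w]^2-\tfrac12[v_m]^2.$$
Adding the two estimates and using $\beta\ge1$, we get
$$\langle[G],h-h'\rangle\ge\frac14\Big(\sum_j[p_j]^2+\beta^{-2}[w]^2\Big)\ge\|[G]\|^2.$$

(b) At such a point every $v_j$ equals $v_0$. So all the $p_j$ vanish, and so does $w$.

(c) Here $v_i(h)=\dots=v_m(h)\le0$, and $p_j(h)=0$ for $j>i$. This proves the first claim. If $h\in\Omega$, then $w(h)\ge-t+\beta\gamma/2=t$. Hence $\|G(h)\|\ge t/(2\beta^2)=\gamma^2/(32t)$. □

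**Theorem 4.2.** *For every compact convex set $\Omega$ of diameter $D$ and every $0<\varepsilon<D$,*
$$N(\varepsilon)\ge\left\lfloor\frac{\Delta(64\varepsilon)}{9\log_2(D/\varepsilon)}\right\rfloor.$$
*The bound holds for deterministic methods even when $G$ is known to be firmly nonexpansive.*

*Proof.* Denote the right side by $m$ and assume $m\ge1$. Put $\delta=64\varepsilon$ and $k=\Delta(\delta)$. Choose $c$ and $t\ge\delta$ attaining the maximum in (3), and put $\gamma=\sqrt{\delta t}\le t$.

Fix a tree of height $k$. For each leaf, fix a point of $C(c,t)$ attaining it with margin $\gamma$. With $\kappa=D/\gamma$, we have
$$2\le\kappa\le D/\varepsilon,\qquad m\le k\le\kappa^2,\qquad 2^k\ge\kappa^{9m}.$$

Consider a method that makes at most $m-1$ evaluations. Regard its output as one more query, repeated if necessary, so that there are exactly $m$ queries $q_1,\dots,q_m$. We answer them with a resisting oracle in the sense of [7].

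Let $S_0$ be the set of all leaf points. After seeing $q_j$, put
$$F_j=\operatorname{span}\{c,q_1,\dots,q_j,u_1,\dots,u_{j-1}\},\qquad F_0=\{0\}.$$
We construct a unit vector $u_j\perp F_j$ and a set $S_j\subseteq S_{j-1}$ such that

$$|S_j|\ge\kappa^{-9}|S_{j-1}|,\qquad \langle u_j,y\rangle\ge\gamma/2\quad\text{for all }y\in S_j. \tag{17}$$

*Fixing the coordinates in $F_j$.* Extend the orthonormal basis of $F_{j-1}$ to one of $F_j$ by adding at most two vectors. Divide the range of each new coordinate on $\Omega$ into intervals of length $\gamma/\sqrt{2k}$. This gives at most $(1+\sqrt2\,\kappa^2)^2\le3\kappa^4$ cells.

Let $S'$ be the part of $S_{j-1}$ in a most populated cell. Since $|S_{j-1}|\ge\kappa^9$, we have $|S'|\ge2$. The earlier coordinates were confined in the same way, and $\dim F_j\le2k$. Hence

$$\|P_{F_j}(y-y')\|\le\gamma\qquad\text{for all }y,y'\in S', \tag{18}$$

where $P_{F_j}$ is the orthogonal projection.

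*Choosing a split.* Descend the tree, always entering a child that has at least as many points of $S'$ as its sibling. The $k$ siblings left behind contain $|S'|-1$ points of $S'$ altogether. So at some node $(u,a)$, both children have at least $|S'|/(2k)$ points. Call these two groups $S^+$ and $S^-$.

For $y\in S^+$ and $y'\in S^-$ we have $\langle u,y-y'\rangle\ge2\gamma$. By (18),
$$\langle u-P_{F_j}u,\,y-y'\rangle\ge\gamma.$$
The vector $u-P_{F_j}u$ is thus nonzero, and its norm is at most one. Its normalization $\bar u$ satisfies the same inequality. Consequently, either $\langle\bar u,\cdot\rangle\ge\gamma/2$ on all of $S^+$, or $\langle-\bar u,\cdot\rangle\ge\gamma/2$ on all of $S^-$.

Choose $u_j=\pm\bar u$ and $S_j=S^\pm$ accordingly. The total loss factor is at most $6\kappa^6\le\kappa^9$, which proves (17).

*Answering the queries.* Every $u_i$ with $i\ge j$ is orthogonal to $q_j$. By Lemma 4.1(c), the value of (16) at $q_j$ is determined as soon as $u_j$ is chosen. We return this value. All answers therefore agree with one firmly nonexpansive map $G$.

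The set $S_m$ is nonempty, so $G$ has a zero in $\Omega$ by Lemma 4.1(b). If the method's output is feasible, Lemma 4.1(c) shows that its residual is at least $\gamma^2/(32t)=2\varepsilon$. Thus the method fails. □

We can now state the criterion. Write $\tilde O(\varepsilon^{-\alpha})$ for a bound $C\varepsilon^{-\alpha}\log^b(2/\varepsilon)$ valid for all $0<\varepsilon<1$, with constants $C,b\ge0$. The statement concerns families of sets because the rates of interest are uniform in the dimension.

**Theorem 4.3.** *Let $\alpha\ge1$, and let $\mathcal F$ be any family of compact convex sets of diameter at most one, in Euclidean spaces of arbitrary dimensions. The following are equivalent.*

*(i) A deterministic method solves (1) to residual $\varepsilon$ with $\tilde O(\varepsilon^{-\alpha})$ evaluations, uniformly over $\Omega\in\mathcal F$ and all monotone 1-Lipschitz maps with a zero in $\Omega$.*

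*(ii) The same holds for firmly nonexpansive maps.*

*(iii) The cap index satisfies $\Delta(\varepsilon)=\tilde O(\varepsilon^{-\alpha})$ uniformly over $\Omega\in\mathcal F$.*

*When these conditions hold, Algorithm 1 attains the rate without knowing $\alpha$.*

*Proof.* Clearly (i) implies (ii).

If (ii) holds, apply Theorem 4.2 with accuracy $\varepsilon/64$ for $\varepsilon\le D/2$. Since $\Delta(\varepsilon)=0$ for larger $\varepsilon$, this gives (iii).

Assume (iii). For $\varepsilon\le\delta<1$, the condition $\alpha\ge1$ gives
$$\frac\delta\varepsilon\,\Delta(\delta)\le C\varepsilon^{-1}\delta^{1-\alpha}\log^b(2/\delta)\le C\varepsilon^{-\alpha}\log^b(2/\varepsilon).$$
So $\Delta^*(\varepsilon)=\tilde O(\varepsilon^{-\alpha})$, and Theorem 3.6 gives (i). □

## 5. Application to constraint sets from signal recovery

The sparse recovery model in [1, Sect. 5] splits a signal into positive and negative parts, collected in a vector $z\ge0$. For data $v$ and regularization weight $\omega$, comparison with $z=0$ shows that every minimizer satisfies $\omega\|z\|_1\le\frac12\|v\|^2$. The natural constraint set is therefore the orthant cut by an $\ell_1$ bound. We determine the complexity of general monotone equations on this set and on related ones.

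By Lemma 3.1(a) and (c), if $\Omega$ is covered by $M$ balls of radius $r$, then

$$\Delta(\delta)\le\operatorname{fat}(\Omega,\delta)\le3r^2/\delta^2+3\ln(2M). \tag{19}$$

In the examples, $c_0$ and $C$ are positive absolute constants, and the lower bounds are for sufficiently small $\varepsilon$.

**Example 1** (nonnegative part of an $\ell_p$ ball). Let $\Omega=\{h\in\mathbb R^n_+:\|h\|_p\le1\}$ with $1\le p\le2$. If $n\ge\varepsilon^{-p}$, then

$$\frac{c_0\,\varepsilon^{-p}}{\log(1/\varepsilon)}\le N(\varepsilon)\le C\varepsilon^{-p}\log^4(2n/\varepsilon). \tag{20}$$

For the upper bound, let $\delta\le1$ and round each coordinate of $h\in\Omega$ down to a multiple of $\delta$. At most $\delta^{-p}$ coordinates remain nonzero, so there are at most $(1+n/\delta)^{\delta^{-p}}$ possible results. The squared error is at most
$$\sum_i\min\{h_i,\delta\}^2\le\delta^{2-p}.$$
By (19), $\Delta(\delta)\le C\delta^{-p}\log(2n/\delta)$, and Theorem 3.6 applies.

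For the lower bound, the face $h_n=0$ lies in a cap of depth $\delta$. It contains a cube of side $2\delta$ and dimension $\min\{n-1,\lfloor(2\delta)^{-p}\rfloor\}$. Now apply Theorem 4.2.

Thus every exponent in $[1,2]$ occurs. On the orthant, an $\ell_1$ bound gives exponent 1, whereas a Euclidean bound gives exponent 2.

**Example 2** (finite dictionaries). If $\Omega$ is the convex hull of $m$ points, then for $0<\varepsilon<D$,
$$N(\varepsilon)\le C\,\frac D\varepsilon\,\log(2m)\,\log^3(2D/\varepsilon).$$
Indeed, by Maurey's sampling argument [9], each point of $\Omega$ is within $D/\sqrt j$ of an average of $j$ of the $m$ points. Use (19) with $M=m^j$ and $j=\lceil D/\delta\rceil$, followed by Theorem 3.6. So flat faces alone do not force the rate $\varepsilon^{-2}$.

**Example 3** (low-rank recovery). Let $\Omega$ consist of the positive semidefinite matrices of order $k+1$ and trace one, in the space of symmetric matrices with the Frobenius norm. This set lies in a hyperplane, so it is itself a cap of every depth.

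For $j\le k$, it contains the matrices $ww^T$ with
$$w=2^{-1/2}\big(1,\pm j^{-1/2},\dots,\pm j^{-1/2},0,\dots,0\big)^T,$$
where $j$ signs are free. Index the coordinates from $0$, and let $E_{il}$ denote the matrix units. The directions $(E_{0i}+E_{i0})/\sqrt2$, $1\le i\le j$, separate these signs with margin $(2j)^{-1/2}$. Hence
$$\min\{k,\lfloor1/(2\delta^2)\rfloor\}\le\Delta(\delta)\le\delta^{-2}.$$
For $k\ge\varepsilon^{-2}$, the optimal exponent is 2. The matrix analogue of the simplex is therefore quadratically harder than the simplex, up to logarithms.

**Example 4** (an energy bound). Let $\Omega$ be the Euclidean unit ball. The cap $C(c,t)$ lies within distance $\sqrt{2t}$ of $c$, so $\Delta(\delta)\le2/\delta$. Taking $t=2$ and an inscribed cube gives
$$\Delta(\delta)\ge\min\{n,\lfloor1/(2\delta)\rfloor\}.$$
The optimal exponent is 1 when $n\ge1/\varepsilon$. By Example 1, the nonnegative part of the same ball has exponent 2. A smaller feasible set can thus make (1) harder, and no quantity that increases under inclusion can replace $\Delta$.

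**Remark 5.1.** The method of [1] does not attain the faster rates above. Suppose that $\Omega$ contains a two-dimensional disc of radius $r\ge2\varepsilon$ with centre $h^*$. Let $J$ be the rotation by a right angle in the plane of the disc, extended by zero. Take $G(h)=(2\varepsilon/r)J(h-h^*)$ and start on the rim.

The iterates stay in the disc, so the projection onto $\Omega$ is inactive. Since $\langle G(z),z-h^*\rangle=0$, one iteration reduces $\|h_k-h^*\|^2$ by at most $\|h_k-z_k\|^2$. By [1, (18)], this is at most $4(1+2/\mu)^2\varepsilon^2$, where $\mu>0$ is the parameter of that method. Residual $\varepsilon$ requires $\|h_k-h^*\|\le r/2$, and hence at least
$$\frac{3r^2}{16(1+2/\mu)^2\varepsilon^2}$$
iterations.

## 6. Conclusions

For Lipschitz monotone equations on compact convex sets, the cap index decides, up to logarithmic factors, whether a deterministic method can attain the rate $\varepsilon^{-\alpha}$ for any given $\alpha\ge1$. The answer is the same for firmly nonexpansive maps as for general monotone ones, and the signed distance cutting method attains each such rate whenever any method does.

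The results have three limits. They do not characterize rates faster than $\varepsilon^{-1}$, where the two sides of (2) can differ. The lower bound does not cover randomized methods. Finally, Step 2 uses an optimal move in a game, and we make no claim about the arithmetic cost of finding it. Any efficient strategy satisfying (10) could be used there with the same evaluation bound.
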